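\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Bool}{\mathbb{B}}
\newcommand{\mset}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\nbr}{\mathrm{nbr}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Hlt}{\mathrm{Hlt}}
\newcommand{\AGG}{\mathrm{AGG}}
\newcommand{\CMB}{\mathrm{CMB}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\gate}{\mathrm{gate}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\cons}{\mathrm{cons}}
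\newcommand{\muGML}{\ensuremath{\mu}GML}
\newcommand{\reg}[1]{\mathsf{#1}}
\newcommand{\proc}[1]{\textup{\textsc{#1}}}
\newcommand{\feven}{f_{\mathrm{even}}}

\title{On Halting vs Converging over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent graph neural network (RGNN) repeats one message-passing layer. It is \emph{converging} if its feature vectors always reach an exact fixed point, and \emph{halting} if it is stopped as soon as all vertices raise a flag together. \citet{BV26} proved that converging RGNNs and graded-bisimulation-invariant halting RGNNs are equally expressive over undirected graphs, and left the directed case open. We prove the equivalence over all directed graphs and identify the common class: every invariant classifier is expressed by an RGNN that converges within $2n-1$ steps on $n$ vertices, which is optimal up to two steps. For simple RGNNs, built from ReLU networks and sum aggregation, the answer depends on the weights. Over countably many labels, every invariant classifier is expressed by a simple converging RGNN with parameters in $\Int[\theta]$, for a single transcendental $\theta$. With algebraic weights the equivalence is false, already on trees of depth two. Nevertheless, integer weights and polynomially many steps suffice for the whole graded modal $\mu$-calculus on directed graphs. The constructions rest on a protocol by which a vertex that has stopped changing recovers the global time when a neighbour wakes it.
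\end{abstract}

\section{Introduction}\label{sec:intro}

A graph neural network (GNN) attaches a feature vector to each vertex of a graph, and updates it from an aggregate of the vectors of the neighbours. Its \emph{expressiveness} is the class of vertex classifiers that it can compute, with one network serving graphs of all sizes. Message passing never separates graded bisimilar vertices \citep{Morris19,Xu19}, and for networks of fixed depth this has led to close connections with modal logic \citep{Barcelo20}.

A recurrent GNN (RGNN) applies the same layer an unbounded number of times, so it needs a rule that says when the result is available. A \emph{converging} RGNN reaches a fixed point, in the spirit of \citet{Scarselli09}. In an \emph{output-converging} RGNN only the Boolean outputs have to settle \citep{Pflueger24}. A \emph{halting} RGNN is stopped from the outside when all vertices pass a test at the same step. \citet{BVVV25} introduced halting RGNNs on directed graphs and showed that they express the graded modal $\mu$-calculus (\muGML), even when they are \emph{simple}, that is, made of ReLU networks and sums. They asked whether convergence can take the place of the halting test.

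\citet{BV26} gave an answer for undirected graphs. There, converging RGNNs express the same classifiers as those halting RGNNs that are invariant under graded bisimulation, and simplicity is preserved under two side conditions. In their simulation a vertex that has paused resumes when a neighbour needs its next feature vector. Along a directed edge no such request can be sent, and they leave the directed case open.

In this paper we settle the directed case, for general and for simple RGNNs. For general RGNNs the equivalence holds, and both models express \emph{all} invariant classifiers. Moreover $2n-1$ steps always suffice for convergence, however long the halting RGNN runs (Theorem~\ref{thm:general}). For simple RGNNs over countably many labels the equivalence also holds, without either side condition (Theorem~\ref{thm:simple}). Our construction uses a transcendental weight, and this cannot be avoided: there is an invariant simple halting RGNN with integer parameters that no simple converging RGNN with algebraic weights can match (Theorem~\ref{thm:algebraic}). The obstruction does not affect \muGML, for which we obtain integer weights and convergence in polynomially many steps (Theorem~\ref{thm:mu}).

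We do not simulate the halting run. Instead each vertex holds a guess of its own graded bisimulation class, and rests as long as this guess is consistent with those of its neighbours. A correct guess answers every question that other vertices might later have, so no requests are needed. To revise a guess safely, a vertex has to know how much time has passed, and a resting vertex cannot count. But a resting vertex is only ever woken by a neighbour that is awake, and that neighbour can tell it the time.

Sections~\ref{sec:prelim} and~\ref{sec:rgnn} fix the definitions, and the results are stated in Section~\ref{sec:main}. Theorem~\ref{thm:general} is proved in Sections~\ref{sec:c2h} and~\ref{sec:h2c}, and the other three theorems in Sections~\ref{sec:simple}, \ref{sec:algebraic} and~\ref{sec:mu}. We review earlier work in Section~\ref{sec:related} and close with the remaining questions in Section~\ref{sec:discussion}.

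\section{Preliminaries}\label{sec:prelim}

Let $\Bool=\{0,1\}$ and $\Nat=\{0,1,\dots\}$. Multisets are finite and written $\mset{\dots}$. Their size, and sums over them, take multiplicities into account.

\paragraph{Graphs.}
A \emph{graph} $G$ over a nonempty label set $X$ has a finite nonempty vertex set $V$, an arbitrary edge relation $E\subseteq V\times V$, and a label $G(v)\in X$ for each $v\in V$. Thus graphs are directed unless we say otherwise. The \emph{neighbours} of $v$ form the set $\nbr(v)=\{u\mid (v,u)\in E\}$, and their number is the \emph{degree} of $v$. A \emph{vertex classifier} $f$ assigns a value $f(G)(v)\in\Bool$ to every vertex $v$ of every graph $G$ over $X$. We assume $|X|\le|\Real|$. This loses nothing when comparing networks, which see a label only through a real vector. A countable $X$ is identified with $\Nat$ or an initial segment of $\Nat$, and then $f$ is \emph{computable} if an algorithm computes $f(G)$ from $G$.

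\paragraph{GNN Layers.}
An \emph{aggregate-combine layer} $L$ of dimension $d$ is given by a function $\AGG$ from multisets over $\Real^d$ to $\Real^d$ and a function $\CMB:\Real^d\times\Real^d\to\Real^d$. It relabels a graph $H$ over $\Real^d$ by
\[
L(H)(v)=\CMB\bigl(H(v),\AGG(\mset{H(u)\mid u\in\nbr(v)})\bigr).
\]
Let $R\supseteq\Int$ be a subring of $\Real$. A function is \emph{simple over $R$} if it is a composition of affine maps and componentwise applications of $\ReLU(z)=\max(0,z)$, where all matrix entries (\emph{weights}) and constant terms (\emph{biases}) lie in $R$. A layer is simple over $R$ if $\AGG$ is the sum and $\CMB$ is simple over $R$.

Simple functions over $R$ are closed under composition, concatenation, $R$-linear combinations, $\min$, $\max$ and absolute value. In particular
\[
\gate(z,b):=\max(-b,\min(b,z))
\]
is simple over $\Int$. We have $\gate(z,0)=0$ for all $z$, and $\gate(z,1)=z$ if $|z|\le1$. Every function $\Bool^r\to\Bool$ is the restriction of a simple function over $\Int$, namely the sum of $\ReLU(1-\|x-w\|_1)$ over the accepted vectors $w$.

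\section{Recurrent Graph Neural Networks}\label{sec:rgnn}

We use the models of \citet{BV26}, with directed graphs as inputs.

\begin{definition}[RGNN]
An RGNN of dimension $d$ is a triple $(\In,L,\Out)$ with $\In:X\to\Real^d$, a layer $L$ of dimension $d$, and $\Out:\Real^d\to\Bool$. Its \emph{run} on $G$ is given by $H_0(v)=\In(G(v))$ and $H_{t+1}=L(H_t)$.
\end{definition}

\begin{definition}[Output semantics]
A run \emph{converges by step $t$} if $L(H_t)=H_t$.
\begin{itemize}
\item An RGNN is \emph{converging} if on every graph its run converges by some step $t$. The output at $v$ is $\Out(H_t(v))$.
\item It is \emph{output-converging} if $\Out(H_t(v))$ is eventually constant for every graph and vertex. This constant is the output.
\item A \emph{halting} RGNN has in addition a function $\Hlt:\Real^d\to\Bool$ such that on every graph there is a step $t$ with $\Hlt(H_t(v))=1$ for all $v$. The output at $v$ is $\Out(H_t(v))$ for the least such $t$.
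\end{itemize}
In each case the RGNN \emph{expresses} the classifier given by its outputs.
\end{definition}

An RGNN is \emph{simple over $R$} if $L$ is, $\In$ takes values in $R^d$, and $\Out$ and (if present) $\Hlt$ are tests $g(x)\ge0$ with $g$ simple over $R$. \emph{Simple} means simple over $\Real$. A simple halting RGNN satisfies the \emph{range condition} if the function $g$ behind $\Hlt$ takes only the values $\pm1$ during runs. It satisfies the \emph{bounded-change condition} if one constant bounds the change of every feature component in every step of every run.

\paragraph{Graded Bisimulation.}
A \emph{graded bisimulation} is a relation $Z$ between the vertices of two graphs such that related vertices have equal labels and $Z$ contains a bijection between their sets of neighbours. A \emph{type} is a class of pointed graphs $(G,v)$ under graded bisimilarity, and $\tp(v)$ is the type of $(G,v)$. The \emph{size} of a type is the least number of vertices of a graph in which it occurs. A classifier $f$ is \emph{invariant} if $f(G)(v)$ depends only on $\tp(v)$, and we then write $f(\tau)$ for its value on the type $\tau$. A halting RGNN is invariant if its classifier is.

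For a label $x$ and a multiset $M$ of types, take disjoint pointed graphs representing the elements of $M$, and add a new vertex with label $x$ and an edge to each distinguished vertex. The type of the new vertex is denoted by $\cons(x,M)$. Clearly
\begin{equation}\label{eq:cons}
\tp(v)=\cons\bigl(G(v),\mset{\tp(u)\mid u\in\nbr(v)}\bigr).
\end{equation}

Write $v\equiv_0v'$ if $v$ and $v'$ have equal labels. Write $v\equiv_{t+1}v'$ if moreover $\equiv_t$ contains a bijection between their sets of neighbours. These equivalence relations become finer as $t$ grows, and all contain graded bisimilarity, so they are defined on types. The \emph{agreement} $\agr(\sigma,\tau)$ of two types is the least $t$ with $\sigma\not\equiv_t\tau$, or $\infty$ if there is none. The following facts are standard; for the third compare \citet{Norris95}.

\begin{lemma}\label{lem:types}
\leavevmode
\begin{enumerate}
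\item\label{t:ultra} $\agr(\rho,\tau)\ge\min(\agr(\rho,\sigma),\agr(\sigma,\tau))$ for all types $\rho,\sigma,\tau$.
\item\label{t:gain} If each neighbour $u$ of $v$ is assigned a type $g(u)$ with $\agr(g(u),\tp(u))\ge p$, then $\cons(G(v),\mset{g(u)\mid u\in\nbr(v)})$ has agreement at least $p+1$ with $\tp(v)$.
\item\label{t:sep} Distinct types of size at most $n$ have agreement at most $2n-1$.
\item\label{t:run} In every RGNN, vertices related by $\equiv_t$ have equal features at step $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item~\ref{t:ultra} is transitivity, item~\ref{t:gain} is the definition of $\equiv_p$, and item~\ref{t:run} follows by induction on $t$. For item~\ref{t:sep}, realise both types in a disjoint union with at most $2n$ vertices. A partition of this set can be properly refined at most $2n-1$ times, so $\equiv_t$ and $\equiv_{t+1}$ coincide on it for some $t\le2n-1$. Then $\equiv_t$ is a graded bisimulation, and hence separates the two types.
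\end{proof}

\section{Main Results}\label{sec:main}

The main theorem of \citet{BV26} is the equivalence of items~2 and~4 below, over undirected graphs.

\begin{theorem}\label{thm:general}
Over directed graphs, the following are equivalent for a vertex classifier $f$:
\begin{enumerate}
\item $f$ is invariant;
\item $f$ is expressed by a converging RGNN;
\item $f$ is expressed by an output-converging RGNN;
\item $f$ is expressed by an invariant halting RGNN.
\end{enumerate}
The RGNN in item~2 can be chosen so that, for all $n$, it converges by step $2n-1$ on all graphs with at most $n$ vertices. There is an invariant classifier on two labels for which $2n-1$ cannot be replaced by $2n-4$ for any $n\ge3$.
\end{theorem}

For simple RGNNs, Bollen and Vansummeren need undirected graphs, the range condition and the bounded-change condition. The next theorem removes all three assumptions when $X$ is countable. The halting RGNN does not even have to be simple.

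\begin{theorem}\label{thm:simple}
Let $X$ be countable and let $f$ be an invariant classifier on directed graphs over $X$.
\begin{enumerate}
\item For some real $\theta$, $f$ is expressed by a simple converging RGNN over $\Int[\theta]$.
\item If $f$ is computable, then $\theta$ can be any computable transcendental number, for instance $\pi$.
\end{enumerate}
\end{theorem}

Both constructions cover the undirected setting, since an invariant classifier on undirected graphs extends to all graphs by rejecting the remaining types.

A transcendental weight is necessary. Let $\feven$ accept $v$ if, for every $i$, the number of neighbours of $v$ with degree $i$ is even. This classifier is invariant and ignores the labels.

\begin{theorem}\label{thm:algebraic}
Over directed graphs, $\feven$ is expressed by a simple halting RGNN over $\Int$ that satisfies the range and bounded-change conditions, and by a simple output-converging RGNN over $\Int$. It is not expressed by any converging RGNN with a simple layer whose weights are algebraic, even if the biases, $\In$ and $\Out$ are arbitrary.
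\end{theorem}

On undirected graphs, the construction of Bollen and Vansummeren turns this halting RGNN into a simple converging one with rational parameters. So the two settings really differ, and we can say exactly when.

\begin{corollary}\label{cor:field}
Let $X$ be finite, and let $F$ be either $\Real$ or a field of computable reals. Over directed graphs, simple converging RGNNs over $F$ and invariant simple halting RGNNs over $F$ express the same classifiers if and only if $F$ contains a transcendental number. In that case they express exactly the invariant classifiers if $F=\Real$, and exactly the computable invariant classifiers otherwise.
\end{corollary}

Finally, we answer the question of \citet{BVVV25} in its original, directed setting, with integer parameters.

\begin{theorem}\label{thm:mu}
Over directed graphs, every classifier definable in \muGML{} is expressed by a simple converging RGNN over $\Int$. On graphs with $n$ vertices it converges within a number of steps polynomial in $n$, and its features are integers of $O(\log n)$ bits.
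\end{theorem}

\section{From Converging to Halting}\label{sec:c2h}

This direction is due to \citet{BV26}. We recall their construction, to make plain that it uses neither symmetric edges nor new parameters.

\begin{proposition}\label{prop:c2h}
The classifier of a converging RGNN is expressed by a halting RGNN. If the former is simple over $R$, then so is the latter.
\end{proposition}
\begin{proof}
Use features $(y,y')\in\Real^{2d}$, initially $(\In(x),\In(x)+\mathbf 1)$. Update $y$ by the given layer, copy the old $y$ into $y'$, and read the output from $y$. The halting test is $-\|y-y'\|_1\ge0$. It holds at all vertices at step $t$ exactly if $t\ge1$ and $H_t=H_{t-1}$ in the given run. The added operations are simple over $\Int$, and a sum of pairs contains the sum of their first halves.
\end{proof}

\section{From Halting to Converging}\label{sec:h2c}

Fix an invariant classifier $f$, for example that of an invariant halting RGNN. We construct a converging RGNN in which every vertex finds its own type.

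\subsection{The Problem of One-Way Edges}

A vertex does not know which vertices read its features, nor for how long they will need information. Its final feature vector should therefore describe its whole type. Iterating equation~\eqref{eq:cons} gives ever better approximations to the types, but on a cycle it need not reach them. We therefore \emph{round} each approximation to a smallest type that agrees with it up to some depth. This depth must grow, or distinct types would stay confused. It must not exceed the depth to which the approximation is right, or the rounding could preserve errors. The number of steps taken so far satisfies both requirements, and we recover it from timestamps.

\subsection{Construction}

A \emph{configuration} is a triple $(x,g,s)$ of a label, a type called the \emph{guess}, and a \emph{timestamp} $s\in\Nat$. A vertex with label $x$ starts in $(x,\cons(x,\emptyset),0)$. In each step, a vertex in configuration $(x,g,s)$ forms $\sigma=\cons(x,M)$, where $M$ is the multiset of its neighbours' guesses.
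\begin{itemize}
\item If $\sigma=g$, the vertex is \emph{settled} and keeps its configuration.
\item Otherwise it moves to $(x,g',s')$. Here $s'$ is one more than the largest timestamp held by the vertex or a neighbour, and $g'$ is a type of least size with $\agr(g',\sigma)\ge s'+1$. We fix one such type for each pair $(\sigma,s')$.
\end{itemize}
The readout of $(x,g,s)$ is $f(g)$.

There are at most $|\Real|$ configurations, and $|\Real|$ multisets of reals. We encode configurations injectively as reals, choose an injective $\AGG$, and let $\CMB$ decode its arguments and apply the rule. This gives an RGNN of dimension one.

\subsection{Correctness}

Fix a graph with at most $n$ vertices. Write $g_t(v)$, $s_t(v)$ and $\sigma_t(v)$ for the values of $g$, $s$ and $\sigma$ at vertex $v$ and step $t$. We need two invariants.

\begin{lemma}[Clock]\label{lem:clock}
If $v$ is not settled at step $t$, then $s_{t+1}(v)=t+1$.
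\end{lemma}

\begin{lemma}[Accuracy]\label{lem:accuracy}
For all $t$ and $v$, the guess $g_t(v)$ has size at most $n$, and $\agr(g_t(v),\tp(v))\ge t+1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
All timestamps at step $t$ are at most $t$. We use induction on $t$, the case $t=0$ being immediate. Let $t>0$. If $v$ and all its neighbours had been settled at step $t-1$, none of them would have changed, and $v$ would still be settled at step $t$. So one of them was not settled at step $t-1$. By induction its timestamp at step $t$ is $t$, whence $s_{t+1}(v)=t+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accuracy}]
The initial guess has size one and the right label. Suppose that the claim holds at step $t$. By Lemma~\ref{lem:types}(\ref{t:gain}), $\agr(\sigma_t(v),\tp(v))\ge t+2$. If $v$ is settled, then $g_{t+1}(v)=g_t(v)=\sigma_t(v)$ and we are done. Otherwise, by Lemma~\ref{lem:clock}, $g_{t+1}(v)$ is a smallest type whose agreement with $\sigma_t(v)$ is at least $t+2$. One such type is $\tp(v)$, so the size of $g_{t+1}(v)$ is at most $n$. Lemma~\ref{lem:types}(\ref{t:ultra}) gives $\agr(g_{t+1}(v),\tp(v))\ge t+2$.
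\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Lemmas~\ref{lem:accuracy} and~\ref{lem:types}(\ref{t:sep}), $g_{2n-1}(v)=\tp(v)$ for all $v$. By~\eqref{eq:cons} all vertices are then settled. So the run converges by step $2n-1$ with the output prescribed by $f$, and item~1 implies item~2. Item~2 implies item~3 by definition, and item~3 implies item~1 by Lemma~\ref{lem:types}(\ref{t:run}). Items~1 and~2 together imply item~4 by Proposition~\ref{prop:c2h}, and item~4 implies item~1 by definition.

For the lower bound we use the extremal words for the periodicity theorem of \citet{FW65}. Let $Z_m$ be the directed cycle of length $m$ with one vertex labelled $1$ and the others labelled $0$. The type of a vertex of $Z_m$ determines $m$. Let $f$ accept exactly the types that occur in some $Z_m$ with $m$ even. In $Z_{n-1}$ and in $Z_n$, take the vertex that lies $n-2$ edges before the vertex labelled $1$. The walks from these two vertices meet label $1$ at position $n-2$, and next at positions $2n-3$ and $2n-2$ respectively. So the vertices are related by $\equiv_{2n-4}$ and have equal features at step $2n-4$. Since $f$ separates them, an RGNN expressing $f$ cannot have converged on both graphs by that step.
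\end{proof}

\section{From Halting to Simple Converging}\label{sec:simple}

\subsection{The Synchronisation Problem}

A ReLU network needs many steps to revise a guess. If this number depended on the data at the vertex, the vertices would drift apart and Lemma~\ref{lem:clock} would fail. We therefore work in \emph{rounds}. All vertices that take part in round $k$ execute the same sequence of instructions, which depends only on $k$. A resting vertex learns $k$ from the duration of the signal that wakes it. We first set up this mechanism in general, since Sections~\ref{sec:algebraic} and~\ref{sec:mu} use it too.

\subsection{Schedules}

\begin{definition}[Schedule]
A \emph{schedule over $R$} consists of:
\begin{itemize}
\item finitely many real-valued \emph{registers}, with initial values in $R$ that depend only on the vertex label, among them the \emph{activity flag} $\reg a$ with initial value $1$;
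\item a finite set of \emph{instructions} $\reg y\leftarrow g$, where $\reg y$ is a register and $g$ is a simple function over $R$ of the registers $\reg x$ and of their sums $\hat{\reg x}$ over the neighbours;
\item \emph{programs} $P_1,P_2,\dots$, each a finite sequence of instructions.
\end{itemize}
\end{definition}

We always include a register with constant value $1$, and write $\reg{deg}$ for its sum over the neighbours.

On a graph, every vertex has its own copy of the registers, and is \emph{active} if $\reg a=1$. The \emph{participants} of round $k=1,2,\dots$ are the vertices that, at the start of the round, are active or have an active neighbour. They execute $P_k$ simultaneously, instruction by instruction. The other vertices keep their registers, which still contribute to the sums. The execution \emph{terminates} if after some round no vertex is active. We require of every schedule that, on every graph, $\reg a$ stays Boolean and no executed instruction changes a register by more than $1$.

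\begin{lemma}[Implementation]\label{lem:impl}
Let $\omega=\sum_{i\ge1}\omega_i4^{-i}\in R$ with all $\omega_i\in\{1,3\}$. Consider a schedule over $R$ for which $k\mapsto P_k$ is computable with oracle access to the digits $\omega_i$. Then there are an initialisation function with values in $R^d$ and a simple layer over $R$, with the registers among the feature components, such that on every graph:
\begin{enumerate}
\item up to repetitions, the registers go through the same sequence of global states as in the execution;
\item no feature component changes by more than $1$ in a step;
\item if the execution terminates, then the run converges.
\end{enumerate}
\end{lemma}

If $k\mapsto P_k$ is computable outright, we take all digits equal to $3$, so that $\omega=1$.

\begin{proof}
Each vertex runs a deterministic \emph{controller}. It has finitely many states, finitely many counters over $\Nat$, and a tape that holds a tail of the digit sequence. In one step it can test which counters are zero, the leading digit of the tape, the flag $\reg a$, and whether some neighbour is in a distinguished state \proc{Call}. Depending on its state and these tests, it changes state, changes each counter by at most one, possibly removes the leading digit or resets the tape, and executes at most one instruction of the schedule.

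\emph{A controller is a simple layer.} Store the state as a one-hot vector and each counter $c$ as an integer. The zero test is $\ReLU(1-c)$. The test for a calling neighbour is the minimum of $1$ and the sum of the neighbours' \proc{Call} components. Following \citet{SS94,SS95}, store the tape as the number $z$ with the corresponding base-four expansion. Then $z\in[\frac13,\frac12]$ if the leading digit is $1$, and $z\in[\frac56,1]$ if it is $3$. So $\beta=\min(1,\ReLU(4z-2))$ is a bit that determines this digit, the assignment $z\leftarrow4z-1-2\beta$ removes it, and $z\leftarrow\omega$ resets the tape. The next state is a Boolean function of the state and the tests. For each of the finitely many assignments $y\leftarrow g$ to a register, a counter or the tape, so is the bit $b_{y,g}$ that says whether the assignment is executed. No executed assignment changes its target by more than $1$, so the new value of $y$ is
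\[
y+\sum_g\gate(g-y,\,b_{y,g}).
\]
This is a simple layer over $R$, and item~2 holds.

\emph{The controller.} Counter machines simulate Turing machines \citep{Minsky67}, and an oracle query is answered by resetting the tape and removing digits. Hence there is a subroutine, from a state \proc{Start} to a state \proc{End}, with the following behaviour. Started with a counter $c=k$, all other counters zero and $z=\omega$, it executes the instructions of $P_k$ in order and restores the counters and the tape. It tests neither $\reg a$ nor the neighbours, so its timing depends on $k$ only. We add a counter $s$, two states \proc{Call} and \proc{Wait}, and these transitions:
\begin{itemize}
\item \proc{Call}: Increment $c$. If $s>0$, decrement $s$; otherwise go to \proc{Wait}.
\item \proc{Wait}: If some neighbour is in \proc{Call}, increment $c$. Otherwise, if $c>0$, go to \proc{Start}. Otherwise do nothing.
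\item \proc{End}: If $c>0$, decrement $c$ and add $\reg a$ to $s$. Otherwise go to \proc{Call} if $\reg a=1$, and to \proc{Wait} if $\reg a=0$.
\end{itemize}
Initially every vertex is in \proc{Call}, with all counters zero and $z=\omega$.

Say that the network is \emph{ready for round $k$} if the registers are as at the start of round $k$, the active vertices are in \proc{Call} with $s=k-1$, the others are in \proc{Wait} with $s=0$, all other counters are zero, and $z=\omega$ everywhere. Initially it is ready for round $1$. Suppose that it is ready for round $k$. The active vertices spend exactly $k$ steps in \proc{Call}. After these steps every vertex is in \proc{Wait} with $s=0$, and $c$ equals $k$ at the participants and $0$ elsewhere. The participants enter \proc{Start} together, execute $P_k$ simultaneously, and reach \proc{End} together. After $k+1$ further steps they have left it, with $c=0$ and $s=k\cdot\reg a$. Until then no vertex enters \proc{Call}, so the other vertices do nothing. The network is now ready for round $k+1$. This proves item~1.

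If the network is ready for a round and no vertex is active, then every vertex is in \proc{Wait} with $c=0$, and no component changes. This proves item~3.
\end{proof}

The proof also shows that round $k$ takes $2k+2$ steps in addition to those of the subroutine.

\subsection{Construction}\label{sec:universal}

Let $X$ be countable, let $f$ be invariant, and let $\theta\in(0,1)$ be transcendental. List all pointed graphs effectively, and delete each one that is graded bisimilar to an earlier one. By Lemma~\ref{lem:types}(\ref{t:sep}) this gives an effective enumeration $\tau_0,\tau_1,\dots$ of the types without repetition, on which $\cons$ and $\agr$ are computable. Each vertex holds an \emph{index} $i$, initially $0$, which stands for the guess $\tau_i$.

\paragraph{The Rule.}
Let $\mathcal M_k$ be the set of multisets with at most $k$ elements, all from $\{0,\dots,k\}$. The \emph{table} of round $k$ has one row $(x,i,M)\mapsto(j,b)$ for every label $x\le k$, every $i\le k$ and every $M\in\mathcal M_k$. With $\sigma=\cons(x,\mset{\tau_l\mid l\in M})$, it is defined as follows.
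\begin{itemize}
\item If $\sigma=\tau_i$, then $j=i$ and $b=0$.
\item Otherwise $b=1$, and $j$ is the least number in $\{0,\dots,k\}$ that maximises the \emph{score} $\min(\agr(\tau_j,\sigma),\lfloor k/2\rfloor)$. We call this a \emph{revision}.
\end{itemize}
A participant whose label or degree exceeds $k$ keeps its index and becomes active. Any other participant looks up its label, its index and the multiset of its neighbours' indices, takes $j$ as its new index, and sets its activity flag to $b$. Indices never exceed the round number, so the row exists.

A vertex of large degree thus makes no progress in the first rounds. Rounding at depth $\lfloor k/2\rfloor$ rather than $k$ absorbs this delay.

\paragraph{The Programs.}
For a multiset $M$ over $\Nat$ put $\langle M\rangle=\sum_{l\in M}\theta^l$. Since $\theta$ is transcendental, $\langle M\rangle$ determines $M$. As $\mathcal M_k$ is finite, there is $N_k\in\Nat$ with
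\begin{equation}\label{eq:gap}
|\langle M\rangle-\langle M'\rangle|\ge2^{-N_k}\qquad\text{for all distinct }M,M'\in\mathcal M_k.
\end{equation}

A vertex with label $x$ and index $i$ holds registers $\reg l=x$, $\reg m=\theta^i$ and $\reg o=f(\tau_i)$. Besides $\reg a$ it has work registers $\reg m',\reg o',\reg a',\reg p,\reg y,\reg e$, initially $0$. We use three abbreviations.
\begin{itemize}
\item $\proc{Pow}(l)$ is $\reg p\leftarrow1$, followed by $l$ copies of $\reg p\leftarrow\theta\reg p$.
\item $\proc{Cmp}(w,M)$, for $w\in\{\reg l,\reg{deg},\reg m,\hat{\reg m}\}$, first executes $\proc{Pow}(l)$; $\reg y\leftarrow\reg y+\reg p$ for each $l\in M$. It then executes $\reg e\leftarrow\min(1,\reg e+|w-\reg y|)$. Finally it clears $\reg y$ by executing $\proc{Pow}(l)$; $\reg y\leftarrow\reg y-\reg p$ for each $l\in M$.
\item $\proc{Set}(\reg r,g)$, for $\reg r\in\{\reg m',\reg o',\reg a'\}$ and $g\in\{\reg p,0,1\}$, is $\reg r\leftarrow\reg r+\gate(g-\reg r,1-\reg e)$.
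\end{itemize}
Let $O_x$ be the multiset of $x$ zeros, so that $\langle O_x\rangle=x$. The program $P_k$ is:
\begin{enumerate}
\item $\reg m'\leftarrow\reg m$; $\reg o'\leftarrow\reg o$; $\reg a'\leftarrow1$.
\item For each row $(x,i,M)\mapsto(j,b)$ of the table of round $k$:
\begin{enumerate}
\item $\reg e\leftarrow0$; $\proc{Cmp}(\reg l,O_x)$; $\proc{Cmp}(\reg{deg},O_{|M|})$; $\proc{Cmp}(\reg m,\mset i)$; $\proc{Cmp}(\hat{\reg m},M)$;
\item $N_k$ copies of $\reg e\leftarrow\min(1,2\reg e)$;
\item $\proc{Pow}(j)$; $\proc{Set}(\reg m',\reg p)$; $\proc{Set}(\reg o',f(\tau_j))$; $\proc{Set}(\reg a',b)$.
\end{enumerate}
\item $\reg m\leftarrow\reg m'$; $\reg o\leftarrow\reg o'$; $\reg a\leftarrow\reg a'$.
\end{enumerate}
All programs draw on one finite set of instructions, which are simple over $\Int[\theta]$.

\subsection{Correctness}

Two things remain to be checked: that the programs follow the rule, and that the rule finds the types.

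\begin{lemma}[Faithfulness]\label{lem:faithful}
The programs form a schedule, and $P_k$ updates the index and the activity flag of each participant as the rule prescribes.
\end{lemma}

\begin{lemma}[Termination]\label{lem:termination}
On every graph the execution terminates, and each vertex $v$ ends with the guess $\tp(v)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:faithful}]
Assume inductively that, at the start of round $k$, every vertex has $\reg y=0$ and represents an index at most $k$ in $\reg m$ and $\reg o$. No vertex changes $\reg m$ before part~3. Fix a participant and a row. After part~2(a), $\reg e$ is the sum of four absolute differences, capped at $1$. If the label is not $x$ or the degree is not $|M|$, then $\reg e=1$. Otherwise the neighbours' indices form a multiset $M'\in\mathcal M_k$, and $\hat{\reg m}=\langle M'\rangle$. In that case $\reg e=0$ if the index of the vertex is $i$ and $M'=M$. If not, then $\reg e\ge2^{-N_k}$ by~\eqref{eq:gap}, which also covers singletons.

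After part~2(b) we thus have $\reg e=0$ if the row matches the vertex, and $\reg e=1$ otherwise. So part~2(c) writes $\theta^j$, $f(\tau_j)$ and $b$ for the matching row, and leaves $\reg m',\reg o',\reg a'$ alone for every other row. If the label or degree exceeds $k$, no row matches and the values from part~1 remain. This is the rule. The flag $\reg a$ stays Boolean, $\reg y$ changes by at most $1$ at a time, and all other registers that are written stay in $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:termination}]
Let $g_k(v)$ be the guess of $v$ after round $k$, and let
\[
\sigma_k(v)=\cons\bigl(G(v),\mset{g_{k-1}(u)\mid u\in\nbr(v)}\bigr).
\]
We first show by induction on $k\ge1$ that
\begin{equation}\label{eq:rest}
\text{if $v$ is inactive after round $k$, then }g_k(v)=g_{k-1}(v)=\sigma_k(v).
\end{equation}
For a participant this is the rule. If $v$ does not participate, then $k\ge2$, and $v$ and its neighbours were inactive after round $k-1$. By induction the neighbours kept their guesses in that round, and $\sigma_k(v)=\sigma_{k-1}(v)=g_{k-1}(v)=g_k(v)$.

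Let $D\ge1$ bound the labels, the degrees and the indices of the types of all vertices of $G$. In a round $k\ge D$, every vertex either ends inactive or makes a revision. Put $p_k=\min(k-D,\lfloor k/2\rfloor)$. We claim that
\begin{equation}\label{eq:progress}
\agr(g_k(v),\tp(v))\ge p_k\qquad\text{for all $v$ and all $k\ge D$.}
\end{equation}
For $k=D$ there is nothing to prove. For $k>D$, induction and Lemma~\ref{lem:types}(\ref{t:gain}) give
\begin{equation}\label{eq:proposal}
\agr(\sigma_k(v),\tp(v))\ge p_{k-1}+1\ge p_k.
\end{equation}
If $v$ ends inactive, \eqref{eq:progress} follows from~\eqref{eq:rest}. If $v$ revises, the index of $\tp(v)$ is a candidate with score at least $p_k$. Hence $\agr(g_k(v),\sigma_k(v))\ge p_k$, and \eqref{eq:progress} follows from Lemma~\ref{lem:types}(\ref{t:ultra}).

Choose $K>2D$ such that $\lfloor K/2\rfloor>\agr(\tau_i,\tau_j)$ whenever $i<j\le D$. Suppose that $v$ revises in a round $k\ge K$. Then $p_k=\lfloor k/2\rfloor$, so by~\eqref{eq:proposal} the index of $\tp(v)$ has the largest possible score. A smaller index $i$ with the same score would satisfy $\agr(\tau_i,\tp(v))\ge\lfloor k/2\rfloor$, contrary to the choice of $K$. Thus $g_k(v)=\tp(v)$.

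From round $K$ on, the guess of $v$ therefore either stays the same or becomes $\tp(v)$, so it is eventually constant. Since $p_k\to\infty$, its eventual value is $\tp(v)$, by~\eqref{eq:progress} and Lemma~\ref{lem:types}(\ref{t:sep}). In a round $k\ge D$ that starts with all guesses right, every participant becomes inactive by~\eqref{eq:cons}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
The tables are computable. A suitable $N_k$ is found by approximating $\theta$ until each of the finitely many nonzero differences in~\eqref{eq:gap} is bounded away from zero. So $P_k$ can be computed from $k$, approximations to $\theta$, and the values $f(\tau_j)$.

For item~2, replace $\theta$ by its fractional part, which generates the same ring. Then $k\mapsto P_k$ is computable, and we take $\omega=1$. For item~1, put $\omega_{2j+2}=1+2f(\tau_j)$ for $j\in\Nat$. The choices of the digits at odd positions give uncountably many numbers $\omega$, so we can make $\omega$ transcendental. With $\theta=\omega$, the map $k\mapsto P_k$ is computable from the digits.

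In both cases apply Lemma~\ref{lem:impl} with $R=\Int[\theta]$, and use the readout $\reg o-1\ge0$. By Lemmas~\ref{lem:faithful} and~\ref{lem:termination}, the resulting RGNN is converging and expresses $f$.
\end{proof}

\section{Algebraic Weights}\label{sec:algebraic}

A halting RGNN can let the neighbours of a vertex repeat their messages until it has processed them. In a converging RGNN these neighbours may come to rest at a time that does not depend on how many they are. The vertex must then work with what it has stored by that time, and with one constant sum. We show that algebraic weights leave too little room for this.

\begin{proof}[Proof of Theorem~\ref{thm:algebraic}]
\emph{The halting RGNN.} We give a schedule over $\Int$ that never changes $\reg a$, so that all vertices participate in all rounds. It has registers $\reg y,\reg b,\reg h$, initially $0$, and $\reg o$, initially $1$. The value of $\reg y$ does not depend on the graph, so a program can set it to any integer by instructions $\reg y\leftarrow\reg y\pm1$. For each $i\in\{0,\dots,k\}$ and each odd $j\in\{1,\dots,k\}$, the program $P_k$ executes
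\[
\text{set $\reg y$ to $i$};\quad \reg b\leftarrow\ReLU(1-|\reg{deg}-\reg y|);\quad\text{set $\reg y$ to $j$};\quad\reg o\leftarrow\min(\reg o,|\hat{\reg b}-\reg y|).
\]
This clears $\reg o$ if exactly $j$ neighbours have degree $i$, and leaves it unchanged otherwise. At the end $P_k$ sets $\reg y$ to $k$, executes $\reg h\leftarrow\min(1,\ReLU(\reg y+1-\reg{deg}))$, and sets $\reg y$ to $0$. So $\reg h=1$ first holds at all vertices at the end of the first round $k$ that bounds all degrees. From then on $\reg o$ is the value of $\feven$. Apply Lemma~\ref{lem:impl}, with the halting test $2\reg h-1\ge0$ and the readout $\reg o-1\ge0$. The result satisfies both conditions. Without its halting test it is output-converging.

\emph{The lower bound.} Consider a converging RGNN of dimension $d$ whose layer is simple with algebraic weights. We use graphs in which all vertices have the same label $x$. The weights generate a number field $K\subseteq\Real$. Let $W\subseteq\Real$ be the $K$-vector space spanned by the biases and the components of $\In(x)$. Its dimension $\delta$ over $\Rat$ is finite. As $W$ is closed under $\ReLU$, all features lie in $W^d$. Put $m=2d\delta+1$.

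For $t\in\Nat^m$, let $T_t$ be the tree, with edges directed away from the root, whose root has $t_i$ children with exactly $i$ leaf children each, for $i=1,\dots,m$. Then $\feven$ accepts the root if and only if all $t_i$ are even. Let $c_{i,j}\in W^d$ be the feature at step $j$ of a child with $i$ leaves. It is the same as in the star formed by that child and its leaves. The RGNN converges on these $m$ stars, so there is a step $J$, independent of $t$, with $c_{i,j}=c_{i,J}$ for all $i\le m$ and $j\ge J$. The aggregate $s_j(t)$ and the feature $y_j(t)$ of the root satisfy
\[
s_j(t)=\sum_{i=1}^mt_ic_{i,j},\qquad y_0(t)=\In(x),\qquad y_{j+1}(t)=\CMB(y_j(t),s_j(t)).
\]
Since $s_j=s_J$ for $j\ge J$, the vector $\Psi(t)=(y_J(t),s_J(t))\in\Real^{2d}$ determines all later features of the root, and hence its output.

The same formulas define $\Psi$ on all of $\Real^m$. Given finitely many affine hyperplanes, call the connected components of the complement of their union \emph{cells}. Call a function $\Real^m\to\Real$ \emph{$W$-affine on cells} if, for some such family, it is affine on every cell, with linear coefficients in $W$. Constants and the components of $s_j$ have this property. It is preserved by $K$-linear combinations, by taking the union of the families. It also passes from $g$ to $\ReLU\circ g$: add the zero hyperplane of each nonconstant affine piece of $g$, and on every new cell $\ReLU\circ g$ equals $g$ or $0$. Hence all components of $\Psi$ are $W$-affine on the cells of one finite family.

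On a cell $Q$, the linear part of $\Psi$ restricts to a $\Rat$-linear map $\Rat^m\to W^{2d}$. Since $m>2d\delta$, its kernel contains a nonzero integer vector $z_Q$. After division by a power of two, $z_Q$ has an odd entry. There are finitely many cells, so some integer $B$ exceeds the Euclidean norm of every $z_Q$. Of the $N^m$ points of $\{2B,2B+2,\dots,2B+2(N-1)\}^m$, only $O(N^{m-1})$ lie within distance $B$ of one of the hyperplanes. For large $N$, choose a point $t$ of this grid that does not, and let $Q$ be its cell. Then $t'=t+z_Q$ lies in $Q\cap\Nat^m$, and $\Psi(t')=\Psi(t)$. So the roots of $T_t$ and $T_{t'}$ receive the same output. But all entries of $t$ are even, and $t'$ has an odd entry.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:field}]
If all elements of $F$ are algebraic, Theorem~\ref{thm:algebraic} separates the two models. For every $F$, the classifier of a simple converging RGNN over $F$ is invariant by Theorem~\ref{thm:general}, and is expressed by a simple halting RGNN over $F$ by Proposition~\ref{prop:c2h}. For $F=\Real$, the first item of Theorem~\ref{thm:simple} completes the proof.

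Now let $F$ consist of computable reals and contain a transcendental number. By the second item of Theorem~\ref{thm:simple}, it suffices to show that a simple halting RGNN over $F$ expresses a computable classifier. Its finitely many parameters generate a subfield $\Rat(\xi_1,\dots,\xi_r)(\alpha)$ of $F$, where the $\xi_i$ are algebraically independent and $\alpha$ is algebraic over $\Rat(\xi_1,\dots,\xi_r)$. Fix the minimal polynomial of $\alpha$, expressions for the parameters in these generators, and approximation algorithms for the generators. With this finite information we can calculate in the subfield and test for zero symbolically, and find the sign of a nonzero element by approximation. So the run can be simulated exactly until it halts.
\end{proof}

\section{From \texorpdfstring{\muGML}{muGML} to Converging}\label{sec:mu}

For a fixed formula, a resting vertex does not have to show its whole type. It is enough that it shows the truth values of the subformulas, which the active vertices use as boundary values.

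\subsection{Formulas}

Let the labels be the subsets of a finite set of propositions $p$. The formulas of \muGML{} are
\[
\psi::=p\mid\neg p\mid Y\mid\psi\wedge\psi\mid\psi\vee\psi\mid\Diamond_c\psi\mid\Box_c\psi\mid\mu Y.\psi\mid\nu Y.\psi\qquad(c\ge1).
\]
Here $\Diamond_c\psi$ says that at least $c$ neighbours satisfy $\psi$, and $\Box_c\psi$ that fewer than $c$ neighbours violate it. The operators $\mu$ and $\nu$ form least and greatest fixed points. We write $[\![\psi]\!]_\eta$ for the set of vertices satisfying $\psi$ when each variable $Y$ is interpreted by the set $\eta(Y)$. A set $U$ of vertices is \emph{closed} if it contains all neighbours of its elements. We use the standard \emph{locality} of \muGML: for closed $U$, the set $[\![\psi]\!]_\eta\cap U$ is the value of $\psi$ in the subgraph induced on $U$, under the valuation $Y\mapsto\eta(Y)\cap U$.

Fix a sentence $\varphi$ in which each variable $Y$ is bound exactly once, by the subformula $\psi_Y$. The \emph{canonical valuation} $\eta^*$ is defined from the outermost variables inwards by $\eta^*(Y)=[\![\psi_Y]\!]_{\eta^*}$.

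\subsection{Construction}

The schedule has an error flag $\reg e$, a Boolean register $\reg r_Y$ for each variable, and a Boolean register $\reg r_\psi$ for each occurrence $\psi$ of a subformula that is not a variable. If $\psi$ is an occurrence of $Y$, then $\reg r_\psi$ means $\reg r_Y$. The registers of literals are initialised from the label, and the others to $0$. A vertex $v$ is \emph{correct} if each $\reg r_\psi$ records whether $v\in[\![\psi]\!]_{\eta^*}$, and each $\reg r_Y$ whether $v\in\eta^*(Y)$.

We write $\reg r\Leftarrow g$ for the instruction $\reg r\leftarrow\reg r+\gate(g-\reg r,\reg a)$, which assigns the Boolean value $g$ at active vertices only. For $h\ge1$, the instruction sequence $\proc{Eval}_h(\psi)$ is defined recursively.
\begin{itemize}
\item For literals and variables it is empty.
\item For $\psi=\chi\wedge\chi'$ it is $\proc{Eval}_h(\chi)$; $\proc{Eval}_h(\chi')$; $\reg r_\psi\Leftarrow\min(\reg r_\chi,\reg r_{\chi'})$. For $\vee$, use $\max$.
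\item For $\psi=\Diamond_c\chi$ it is $\proc{Eval}_h(\chi)$; $\reg r_\psi\Leftarrow\min(1,\ReLU(\hat{\reg r}_\chi-c+1))$.
\item For $\psi=\Box_c\chi$ it is $\proc{Eval}_h(\chi)$; $\reg r_\psi\Leftarrow\min(1,\ReLU(c-\reg{deg}+\hat{\reg r}_\chi))$.
\item For $\psi=\mu Y.\chi$ it begins with $\reg r_Y\Leftarrow0$, continues with $h$ copies of $\proc{Eval}_h(\chi)$; $\reg r_Y\Leftarrow\reg r_\chi$, and ends with
\[
\proc{Eval}_h(\chi);\quad\reg e\Leftarrow\max(\reg e,|\reg r_Y-\reg r_\chi|);\quad\reg r_\psi\Leftarrow\reg r_Y.
\]
For $\nu$, begin with $\reg r_Y\Leftarrow1$ instead.
\end{itemize}
The rounds are grouped into \emph{epochs} $h=1,2,\dots$. Epoch $h$ begins with $h$ \emph{flooding rounds}, whose program is $\reg a\leftarrow1$. Each of them activates the vertices that have an active neighbour. The epoch ends with one \emph{evaluation round}, whose program is
\[
\reg e\leftarrow1-\reg a;\quad\proc{Eval}_h(\varphi);\quad\reg a\leftarrow\reg e.
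\]
So a vertex is active after the epoch if an iteration was not yet stable at that vertex, or if the flood reached one of its neighbours but not the vertex itself. All registers stay Boolean, and this is a computable schedule over $\Int$.

\subsection{Correctness}

\begin{lemma}[Evaluation]\label{lem:eval}
Let $D$ be a closed set. Suppose that, at the start of the evaluation round of epoch $h$, the inactive vertices of $D$ form a closed set $U$ and are correct. Suppose further that
\begin{enumerate}
\item[(i)] no vertex of $D\setminus U$ sets $\reg e$ to $1$ in this round, or
\item[(ii)] $h\ge|D|$.
\end{enumerate}
Then (i) holds, and after the round all vertices of $D$ are correct.
\end{lemma}

\begin{lemma}[Soundness]\label{lem:sound}
Initially and after every epoch, each vertex that has no path to an active vertex is correct. Here paths may have length zero.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
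By locality we may work in the subgraph induced on $D$. We identify Boolean registers with subsets of $D$. The registers $\reg r_\psi$ and $\reg r_Y$ do not change on $U$. Consider any call of $\proc{Eval}_h(\psi)$ in the round, and let $\eta$ be the valuation held in the variable registers when it begins. Then $\eta$ agrees with $\eta^*$ on $U$. We show by induction on $\psi$ that the call ends with $\reg r_\psi=[\![\psi]\!]_\eta$ and raises no error flag.

On $U$ the equation holds by locality. Apart from $\reg e$, a call writes only to the registers of its own compound subformulas and bound variables. So on $D\setminus U$ all cases other than the fixed points follow directly from the induction hypothesis.

Let $\psi=\mu Y.\chi$, put $\Gamma(S)=[\![\chi]\!]_{\eta[Y\mapsto S]}$, and let $P=[\![\psi]\!]_\eta$ be the least fixed point of the monotone map $\Gamma$. By locality $P\cap U=\eta^*(Y)\cap U$, which is the content of $\reg r_Y$ on $U$. Again by locality, $S\cap U=P\cap U$ implies $\Gamma(S)\cap U=\Gamma(P)\cap U=P\cap U$. With the induction hypothesis it follows that $\reg r_Y$ runs through $S_0,\dots,S_h$, where
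\[
S_0=P\cap U,\qquad S_{j+1}=\Gamma(S_j),
\]
and that the last call for $\chi$ leaves $S_{h+1}$ in $\reg r_\chi$. We have $S_0\subseteq S_1$ and $S_0\subseteq P$, so these sets form an increasing chain inside $P$. Under~(i), $S_h$ and $S_{h+1}$ agree outside $U$, and they always agree on $U$. Under~(ii), the chain cannot grow $h+1$ times. In both cases $S_{h+1}=S_h$. So no flag is raised, and $S_h$ is a fixed point contained in $P$, whence $S_h=P$. The case of $\nu$ is dual: the chain decreases from $S_0=P\cup(D\setminus U)$ and stays above the greatest fixed point $P$. This completes the induction.

During the last call for a subformula, the variables bound outside it already hold their final values. Proceeding from the outermost variables inwards, we find that the final value of $\reg r_Y$, which equals that of $\reg r_{\psi_Y}$, is $\eta^*(Y)$. Hence the final value of each $\reg r_\psi$ is $[\![\psi]\!]_{\eta^*}$.
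\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Initially all vertices are active. Assume the claim before epoch $h$, and let $v$ have no path to an active vertex after it. Let $D$ be the closed set of vertices reachable from $v$, and let $U$ consist of those that were inactive at the start of the evaluation round. A vertex of $U$ with an active neighbour would have participated, set $\reg e$ to $1$, and ended active. So $U$ is closed. Flooding deactivates no vertex, so no vertex of $U$ was active before the epoch. By assumption the vertices of $U$ were correct then, and flooding preserves this. Finally, a vertex of $D\setminus U$ that set $\reg e$ to $1$ would have ended active. Lemma~\ref{lem:eval} applies with~(i), and $v$ is correct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mu}]
Let the graph have $n$ vertices, and suppose that the execution has not terminated before epoch $n$. After the $n$ flooding rounds, the active vertices are exactly those with a path to a vertex that was active before the epoch. The others form a closed set. They are correct by Lemma~\ref{lem:sound}, and do not participate in the evaluation round. By Lemma~\ref{lem:eval} with $D=V$ and~(ii), every participant becomes inactive. So the execution terminates within $n$ epochs. Only an evaluation round can end it, so by Lemma~\ref{lem:sound} all vertices are then correct. Lemma~\ref{lem:impl}, with $\omega=1$ and the readout $\reg r_\varphi-1\ge0$, gives a simple converging RGNN over $\Int$ that expresses $\varphi$.

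There are $O(n^2)$ rounds. A counter machine executes $P_k$ in time polynomial in $k$: it finds the epoch $h\le k$ and the position within it by repeated subtraction, and $\proc{Eval}_h(\varphi)$ is a fixed nest of loops with bound $h$. Hence the run converges within polynomially many steps. The features are integers that change by at most $1$ per step, so they have $O(\log n)$ bits.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of \citet{BV26}, with which we compared our results in Section~\ref{sec:main}. \citet{KL26} survey the wider area. That unrestricted layers can express all invariant classifiers when only the outputs have to stabilise goes back to \citet{Pflueger24}; the new part of Theorem~\ref{thm:general} is that the features themselves can stop changing. \citet{RG25} show that ReLU networks with rational weights and sum aggregation compute every computable function that is invariant under colour refinement, if the graph size is part of the input. They too synchronise machines that run inside the vertices. Our networks are not given the size. \citet{Bonet26} studies convergence on directed graphs with set-based aggregation and finitely many limit features. His class of networks captures Boolean combinations of reachability and safety properties, and does not contain $\nu Y.\Diamond Y$. Iterating each fixed point $h$ times and testing for stability, as in Section~\ref{sec:mu}, is the method of \citet{BVVV25}. We add the flooding and the use of resting vertices as a boundary.

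Guessing a smallest network consistent with a truncated view comes from the theory of anonymous distributed computing, in particular from the self-stabilising protocols of \citet{BoVi02}. For undirected dynamic networks, \citet{DV24} obtain a finite-state algorithm by suspending updates while agents agree and resuming them on disagreement. Our construction combines these two ideas with the recovery of the time from a neighbour.

The base-four tape, and the use of a real weight as an oracle, are due to \citet{SS94,SS95}. \citet{Xu19} encode multisets of bounded size as sums of powers, and \citet{Amir23} and \citet{Bravo24} obtain injective sums from linear independence over $\Rat$. Our lower bound is related to the proof of \citet{Amir23} that sums of piecewise linear features are not injective, and to the depth-two trees that \citet{KB23} use against networks with piecewise polynomial activations. Those arguments do not depend on the arithmetic nature of the weights. By Theorem~\ref{thm:simple}, a lower bound for converging RGNNs has to.

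\section{Discussion}\label{sec:discussion}

On directed graphs, convergence can replace a global halting test for every invariant classifier. For simple RGNNs the replacement needs a transcendental weight in general, but not for \muGML.

This need comes from unbounded degree. Transcendence enters Section~\ref{sec:universal} only through~\eqref{eq:gap}. If the inputs are promised to have degree at most $\Delta\ge1$, we can restrict the tables to multisets with at most $\Delta$ elements and take $\theta=1/(\Delta+1)$. On such inputs, rational parameters therefore suffice for every computable invariant classifier.

Theorem~\ref{thm:simple} concerns expressiveness only. Its networks use exact real arithmetic, and their tables grow exponentially with the round number. It would be interesting to know whether a simple halting RGNN can be simulated on directed graphs with polynomial overhead. We have also not treated simple RGNNs over uncountable label sets, or over proper subfields of $\Real$ that contain non-computable numbers.

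Finally, the classifiers expressed by simple converging RGNNs over $\Rat$ on directed graphs include \muGML{} and exclude $\feven$. We do not know an exact description of this class.

\begin{thebibliography}{99}

\bibitem[Amir et al.(2023)]{Amir23}
Amir, T.; Gortler, S.~J.; Avni, I.; Ravina, R.; and Dym, N. 2023.
Neural injective functions for multisets, measures and graphs via a finite witness theorem.
In \emph{Advances in Neural Information Processing Systems}, volume~36.

\bibitem[Barcel\'o et al.(2020)]{Barcelo20}
Barcel\'o, P.; Kostylev, E.~V.; Monet, M.; P\'erez, J.; Reutter, J.; and Silva, J.~P. 2020.
The logical expressiveness of graph neural networks.
In \emph{International Conference on Learning Representations}.

\bibitem[Boldi and Vigna(2002)]{BoVi02}
Boldi, P., and Vigna, S. 2002.
Universal dynamic synchronous self-stabilization.
\emph{Distributed Computing} 15(3):137--153.

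\bibitem[Bollen et al.(2025)]{BVVV25}
Bollen, J.; Van~den Bussche, J.; Vansummeren, S.; and Virtema, J. 2025.
Halting recurrent GNNs and the graded $\mu$-calculus.
In \emph{Proceedings of KR 2025}, 175--184.

\bibitem[Bollen and Vansummeren(2026)]{BV26}
Bollen, J., and Vansummeren, S. 2026.
On halting vs converging in recurrent graph neural networks.
arXiv preprint, April 2026.

\bibitem[Bonet(2026)]{Bonet26}
Bonet, B. 2026.
Recurrent graph neural networks with set-based aggregation.
arXiv:2609.15932.

\bibitem[Bravo et al.(2024)]{Bravo24}
Bravo, C.; Kozachinskiy, A.; and Rojas, C. 2024.
On dimensionality of feature vectors in MPNNs.
arXiv:2402.03966.

\bibitem[Di~Luna and Viglietta(2024)]{DV24}
Di~Luna, G.~A., and Viglietta, G. 2024.
Universal finite-state and self-stabilizing computation in anonymous dynamic networks.
In \emph{Proceedings of OPODIS 2024}, volume 324 of \emph{LIPIcs}, article~10.

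\bibitem[Fine and Wilf(1965)]{FW65}
Fine, N.~J., and Wilf, H.~S. 1965.
Uniqueness theorems for periodic functions.
\emph{Proceedings of the American Mathematical Society} 16:109--114.

\bibitem[Khalife and Basu(2023)]{KB23}
Khalife, S., and Basu, A. 2023.
On the power of graph neural networks and the role of the activation function.
arXiv:2307.04661.

\bibitem[Kuusisto and Lutz(2026)]{KL26}
Kuusisto, A., and Lutz, C. 2026.
Where modal logic meets machine learning: Graph neural networks.
arXiv:2612.02011.

\bibitem[Minsky(1967)]{Minsky67}
Minsky, M.~L. 1967.
\emph{Computation: Finite and Infinite Machines}. Prentice-Hall.

\bibitem[Morris et al.(2019)]{Morris19}
Morris, C.; Ritzert, M.; Fey, M.; Hamilton, W.~L.; Lenssen, J.~E.; Rattan, G.; and Grohe, M. 2019.
Weisfeiler and Leman go neural: Higher-order graph neural networks.
\emph{Proceedings of the AAAI Conference on Artificial Intelligence} 33:4602--4609.

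\bibitem[Norris(1995)]{Norris95}
Norris, N. 1995.
Universal covers of graphs: Isomorphism to depth $n-1$ implies isomorphism to all depths.
\emph{Discrete Applied Mathematics} 56(1):61--74.

\bibitem[Pflueger et al.(2024)]{Pflueger24}
Pflueger, M.; Tena~Cucala, D.; and Kostylev, E.~V. 2024.
Recurrent graph neural networks and their connections to bisimulation and logic.
\emph{Proceedings of the AAAI Conference on Artificial Intelligence} 38(13):14608--14616.

\bibitem[Rosenbluth and Grohe(2025)]{RG25}
Rosenbluth, E., and Grohe, M. 2025.
Repetition makes perfect: Recurrent graph neural networks match message-passing limit.
arXiv:2505.00291.

\bibitem[Scarselli et al.(2009)]{Scarselli09}
Scarselli, F.; Gori, M.; Tsoi, A.~C.; Hagenbuchner, M.; and Monfardini, G. 2009.
The graph neural network model.
\emph{IEEE Transactions on Neural Networks} 20(1):61--80.

\bibitem[Siegelmann and Sontag(1994)]{SS94}
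Siegelmann, H.~T., and Sontag, E.~D. 1994.
Analog computation via neural networks.
\emph{Theoretical Computer Science} 131(2):331--360.

\bibitem[Siegelmann and Sontag(1995)]{SS95}
Siegelmann, H.~T., and Sontag, E.~D. 1995.
On the computational power of neural nets.
\emph{Journal of Computer and System Sciences} 50(1):132--150.

\bibitem[Xu et al.(2019)]{Xu19}
Xu, K.; Hu, W.; Leskovec, J.; and Jegelka, S. 2019.
How powerful are graph neural networks?
In \emph{International Conference on Learning Representations}.

\end{thebibliography}
\end{document}
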